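# A Short Proof of the Convergence Bounds for Metropolis-Hastings Sampling of Subtrees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eid, Mamitsuka, and Wicker (2019) gave convergence bounds for two Metropolis-Hastings chains on the $k$-edge subtrees of a graph. We give short, self-contained proofs with better constants.

Their main bound concerns the crawling chain on a connected graph. We derive it from the oscillation of a function over the subtrees through each vertex. The proof uses no routing lemma, Cheeger inequality or canonical path theorem, and it removes the diameter from the bound. If any edge may be exchanged, the bound always holds. If only leaves may be moved, it holds whenever the chain is irreducible, a condition which is necessary and can fail. Their bounds for the independent chain hold on every $r$-regular graph, $r\ge2$, that has a $k$-edge subtree, with no random graph model.

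*Keywords:* subtree sampling, Metropolis-Hastings, spectral gap, Poincaré inequality.

## 1. Definitions

Let $G=(V,E)$ be a finite simple graph with $n$ vertices and maximum degree $d$, and fix $k\ge1$. A *state* is a subtree of $G$, not necessarily induced, with $k$ edges. The set $\Omega$ of states is assumed nonempty. We write $N=|\Omega|$ and let $\pi$ be the uniform distribution on $\Omega$. Two states *meet* if they share a vertex. The states containing a vertex $v$ form the set $\Omega_v$, and $a=\max_v|\Omega_v|$. For a chain on $\Omega$ started at $x$, the law after $m$ steps is $M_x^m$, and $\|M_x^m-\pi\|$ is its total variation distance from $\pi$.

In a connected graph with at least $k+1$ vertices, any subtree with at most $k$ edges can be extended to one with exactly $k$ edges by attaching leaves. We call this *growing* the subtree.

When $G$ is connected, $D$ is its diameter and $\lambda_1>0$ is the second smallest eigenvalue of its normalized Laplacian. We put
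$$L=1+\frac{2d}{\lambda_1}.$$
For any $g:V\to\mathbb R$ with degree-weighted mean $c$, the variational definition of $\lambda_1$ gives
$$\sum_{v}(g(v)-c)^2\le\sum_v\deg(v)(g(v)-c)^2\le\frac1{\lambda_1}\sum_{uv\in E}(g(u)-g(v))^2. \tag{1}$$

## 2. Literature review

Eid *et al.* (2019) introduced the two samplers considered here. Their Theorems 1 and 2 treat an independent sampler on a random regular graph. They count subtrees through a Poisson model for short cycles and then apply a result of Liu (1996).

Their Theorem 3, which we regard as the main result, treats a crawling sampler on a general connected graph. It asserts that
$$\|M_x^m-\pi\|^2\le\frac1{4\pi(x)}\Big(1-\frac1K\Big)^{2m} \tag{2}$$
with
$$K\le K_0:=2a^2d\,k^2(k+1)^2(D+k)\,L .$$
Their argument has four parts. It routes paths between all pairs of vertices of $G$ with small congestion, lifts these paths to $\Omega$, applies Cheeger's inequality, and concludes by the canonical path theorem of Sinclair (1992). Section 4 shows that the routing lemma does not hold in general. We know of no other proof of their theorem.

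Fredes and Marckert (2021) studied ergodic chains on the same state space. Hanaka *et al.* (2018, Theorem 6) showed that edge exchanges connect the subtrees of a given size in a connected graph.

More is known about the related walk on connected *induced* subgraphs. Agostini, Bressan, and Haddadan (2019) compared its cuts with those of $G$, and Matsuno and Gionis (2020) used canonical paths. Bressan (2021) compared its relaxation time with that of $G$, by an induction on $k$ through line graphs. His result is the closest in spirit to ours, although the states and the chain are different.

Our contribution is a direct comparison between $\Omega$ and $G$, in which only states that meet have to be joined. Several of the ingredients are known:

- Bounding a spectral gap through a cover by overlapping pieces is the idea of Madras and Randall (2002). Lemma 1 is an elementary variant of it.
- Lemma 2 is the exchange argument of Hanaka *et al.* (2018), with one vertex held fixed.
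- Inequality (6) and the passage from a spectral gap to total variation are standard; see Diaconis and Stroock (1991).
- For the independent sampler we use Doeblin's minorization argument, as in Mengersen and Tweedie (1996).

All of these are proved below in the form needed.

## 3. Sampling methods

Let $q(S,T)$ be the probability of proposing $T$ from $S$. Because the target is uniform, the Metropolis-Hastings kernel is
$$P(S,T)=\min\{q(S,T),q(T,S)\}\qquad(S\ne T),$$
with the remaining mass on the diagonal. Thus $P$ is symmetric and preserves $\pi$. The two subsections can be read separately.

### 3.1. First method: the independent chain

Here $G$ is $r$-regular with $r\ge2$, and need not be connected. The proposal of Eid *et al.* can be described as follows.

> **Algorithm 1** One attempt to propose a state
>
> 1. Choose a uniform root and give it $k+1$ units of weight.
> 2. Process the vertices of the growing tree in turn. A vertex keeps one unit and sends each of its other units, independently, to a uniform neighbour outside the current tree. The neighbours that receive weight then become its children.
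> 3. The attempt fails if a vertex has weight to send and no such neighbour.

A failed attempt may either be restarted or be counted as a rejected step. Let $p(T)$ be the resulting probability of proposing $T$, so that $q(S,T)=p(T)$ for $S\neq T$. Under either convention, $p(T)$ is at least the probability that a single attempt produces $T$.

**Theorem 1.** *Let $G$ be $r$-regular with $r\ge2$ and $\Omega\ne\emptyset$, and put $\delta=Nr^{k-1}/(nr^{k(k+1)/2})$. For all $x\in\Omega$ and $m\ge0$, the independent chain satisfies*
$$\|M_x^m-\pi\|^2\le\frac1{4\pi(x)}(1-\delta)^{2m},\qquad\text{and}\qquad \frac{(r-1)^{k+1}}{2nr^{k(k+1)/2}}\le\delta\le1. \tag{3}$$

*Proof.* Root a state $T$ at one of its vertices of largest degree. In breadth-first order, the other vertices have depths at most $1,1,2,\dots,k-1$ (just $1$ if $k=1$). The sum $\sigma$ of the depths is therefore at most $k(k+1)/2-(k-1)$.

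An attempt produces $T$ if it chooses this root and sends one prescribed unit along $T$ to each other vertex. This takes $\sigma$ transfers, each of conditional probability at least $1/r$. Hence $p(T)\ge1/(nr^\sigma)\ge\delta/N$, and in particular $\delta\le1$.

All entries of $P$ are now at least $\delta/N$, so $P(S,T)=\delta\pi(T)+(1-\delta)Q(S,T)$ for a stochastic matrix $Q$ preserving $\pi$. It follows that
$$\|M_x^m-\pi\|=(1-\delta)^m\|Q^m(x,\cdot)-\pi\|\le(1-\delta)^m(1-1/N).$$
Since $(1-1/N)^2\le1-1/N\le N/4$, the convergence bound follows.

It remains to bound $N$ from below. Take a component of $G$ containing a state, and let $n'\ge\max\{k,r\}+1$ be its order. List its $n'r/2$ edges, starting with those of a state, so that every initial segment is connected. For each $j\ge k$, grow the $j$th edge into a state within the first $j$ edges. These states have different last edges, so
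$$N\ge\frac{n'r}2-k+1\ge\frac{n'(r-2)}2+2\ge\frac{(r-1)^2}2 .$$
This gives the lower bound on $\delta$. □

Theorem 2 of Eid *et al.* is the convergence bound in (3) with $\delta$ replaced by
$$\delta_0=\frac{s(k+1)}{nr^{k(k+1)/2}}\left(\frac{(r-1)^{k+1}}{2(k+1)}-\frac{(r-1)^k}{2k}-2\sqrt{\frac{(r-1)^{k+1}}{\alpha(k+1)}}\right).$$
Here $s\le1$ is the success probability of an attempt, and the bound is asserted with probability greater than $1-\alpha$ over the random graph. Their Theorem 1 has $1$ in place of $s$. Dropping the negative terms shows that $\delta_0\le\delta$. Both theorems therefore follow, with no Poisson assumption and no exceptional event.

### 3.2. Second method: the crawling chain

From now on $G$ is connected. Two distinct states are related by an *exchange* if they meet and their edge sets differ by deleting one edge and adding another. A *leaf move* is an exchange that removes a leaf and attaches a leaf, possibly the same vertex, to the remaining tree.

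An exchange that changes the vertex set is a leaf move. Indeed, the lost vertex lies only on the deleted edge, and the new vertex lies only on the added edge.

Eid *et al.* describe their chain in words as deleting and adding an edge, while their Algorithm 4 moves only leaves. We treat both versions. A *move* means an exchange for the *exchange chain* and a leaf move for the *leaf chain*.

> **Algorithm 2** One step of the crawling chain
>
> 1. With probability $1/2$, or if no move is available, stay at the current state.
> 2. Otherwise propose a uniform state among those one move away.
> 3. Accept or reject it by the Metropolis-Hastings rule.

A move from $S$ deletes one of $k$ edges and adds one of the at most $(k+1)d$ edges touching $S$. For both chains, therefore,
$$P(S,S)\ge\frac12,\qquad P(S,T)\ge\frac1{2k(k+1)d}\quad\text{if $S,T$ are one move apart.} \tag{4}$$

The first lemma is the main step. It reduces the problem to states through a common vertex.

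**Lemma 1.** *Let $f:\Omega\to\mathbb R$, and let $\omega(v)=\max_{\Omega_v}f-\min_{\Omega_v}f$. Then*
$$\min_{c\in\mathbb R}\sum_{T\in\Omega}(f(T)-c)^2\le\frac{aL}{2(k+1)}\sum_{v\in V}\omega(v)^2 .$$

*Proof.* By growing, every vertex and every edge of $G$ lies in a state. Let $g(v)$ be the midpoint of the range of $f$ on $\Omega_v$, so that $|f(T)-g(v)|\le\omega(v)/2$ for $T\in\Omega_v$. For an edge $uv$, a state containing it gives
$$(g(u)-g(v))^2\le\Big(\frac{\omega(u)+\omega(v)}2\Big)^2\le\frac{\omega(u)^2+\omega(v)^2}2 .$$
By (1), some $c$ satisfies $\sum_v(g(v)-c)^2\le\frac d{2\lambda_1}\sum_v\omega(v)^2$. Counting each state once at each of its vertices, we obtain
$$(k+1)\sum_T(f(T)-c)^2=\sum_v\sum_{T\in\Omega_v}(f(T)-c)^2\le a\sum_v\Big(\frac{\omega(v)^2}2+2(g(v)-c)^2\Big)\le\frac{aL}2\sum_v\omega(v)^2 .\qquad\square$$

**Lemma 2.** *Any $S,T\in\Omega_v$ are joined within $\Omega_v$ by at most $k$ exchanges. If $S\cup T$ is a tree, these can be taken to be leaf moves.*

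*Proof.* Suppose $S\ne T$, and let $C$ be the component of $v$ in $S\cap T$. Choose an edge $e$ of $T$ with exactly one end in $C$. By the definition of $C$, this edge is not in $S$. Grow $C+e$ into a state $S'$ inside $S+e$. Then $S'\in\Omega_v$ is one exchange from $S$, and the component of $v$ in $S'\cap T$ has more edges than $C$. Repeating the step reaches $T$ after at most $k$ exchanges, all inside $S\cup T$.

If $S\cup T$ is a tree, its subtrees are determined by their vertex sets. Each of these exchanges then changes the vertex set, and so is a leaf move. □

**Theorem 2.** *Let $G$ be connected and $1\le k<n$. The bound (2) holds for all $x\in\Omega$ and $m\ge0$*

*(i) for the exchange chain, with $K=a\,d\,k^2(k+1)L$;*

*(ii) for the leaf chain, whenever it is irreducible, with $K=2a^2d\,k^3(k+1)^2L$.*

Both constants are smaller than $K_0$. A reducible chain does not converge to $\pi$, so it cannot satisfy (2) with any $K\geq 1$. Theorem 2 thus gives Theorem 3 of Eid *et al.* in every case in which that statement is true.

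*Proof.* Fix $f:\Omega\to\mathbb R$ with sum zero. The left side in Lemma 1 is then $\|f\|_2^2=\sum_Tf(T)^2$. For $A\subseteq\Omega$, let $\mathcal E(A)$ be the sum of $(f(S)-f(T))^2$ over the unordered pairs in $A$ that are one move apart, and write $\mathcal E=\mathcal E(\Omega)$. It suffices to prove that every such $f$ satisfies
$$\|f\|_2^2\le\frac K{2k(k+1)d}\,\mathcal E. \tag{5}$$

Indeed, (4) and (5) give $\|f\|_2^2\le K\langle f,(I-P)f\rangle$. The symmetric stochastic matrix $P$ has no negative eigenvalue, since its diagonal entries are at least $1/2$. Its eigenvalues on the functions of sum zero therefore lie in $[0,1-1/K]$. By Cauchy-Schwarz,
$$4\|M_x^m-\pi\|^2\le N\,\|P^m(\mathbf 1_x-\pi)\|_2^2\le N(1-1/K)^{2m},$$
which is (2).

To prove (5), note that if $S$ and $T$ are joined within $A$ by at most $\ell$ moves, then Cauchy-Schwarz along a shortest such sequence gives
$$(f(S)-f(T))^2\le\ell\,\mathcal E(A). \tag{6}$$

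(i) Lemma 2 and (6) give $\omega(v)^2\le k\,\mathcal E(\Omega_v)$. Each state belongs to $k+1$ of the sets $\Omega_v$, so $\sum_v\omega(v)^2\le k(k+1)\mathcal E$. Lemma 1 yields $\|f\|_2^2\le\frac12akL\,\mathcal E$, which is (5).

(ii) Now (5) reads $\|f\|_2^2\le a^2k^2(k+1)L\,\mathcal E$.

Suppose first that some state meets every state. Then $N\le(k+1)a$. By irreducibility and (6), $(\max f-\min f)^2\le N\mathcal E$. Taking $c$ to be the midpoint of the range of $f$, we get
$$\|f\|_2^2\le\sum_T(f(T)-c)^2\le\tfrac14N^2\mathcal E\le\tfrac14a^2(k+1)^2\mathcal E,$$
which suffices because $k+1\le4k^2$ and $L\ge1$.

Suppose instead that every state is disjoint from some other state. Let $A_v\supseteq\Omega_v$ be the set of states that meet a member of $\Omega_v$. Consider an exchange between $S,T\in\Omega_v$ that is not a leaf move, so that $S$ and $T$ have the same vertex set $U$.

Some component $H$ of $G-U$ contains a state, and since $G$ is connected, some edge $e$ joins $H$ to a vertex $u\in U$. Grow $e$ into a state $R$ inside $H+e$. Since $R$ meets $U$ only in $u$, both $S\cup R$ and $T\cup R$ are trees. By Lemma 2, at most $2k$ leaf moves lead from $S$ through $R$ to $T$ within $\Omega_u\subseteq A_v$.

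Making this replacement in the sequences of Lemma 2, we join any two members of $\Omega_v$ by at most $2k^2$ leaf moves within $A_v$. By (6), $\omega(v)^2\le2k^2\mathcal E(A_v)$. A state meets at most $(k+1)a$ states, each with $k+1$ vertices, so it belongs to at most $(k+1)^2a$ of the sets $A_v$. Hence
$$\sum_v\omega(v)^2\le2k^2(k+1)^2a\,\mathcal E,$$
and Lemma 1 gives (5). □

## 4. Evaluation on examples

These examples compare the results with the original ones. They are not used in the proofs.

### 4.1. Sampling from a cycle

Fix $k$ and let $G$ be a cycle of length $n\ge k+3$. The states are the $n$ paths with $k$ edges, and both crawling chains are the lazy simple random walk on an $n$-cycle. Its inverse spectral gap is $2/\lambda_1$, which has order $n^2$. Since $a=k+1$ and $d=2$, the constants of Theorem 2 have this same order, whereas $K_0$ has order $n^3$.

### 4.2. Sampling from a triangle with three arms

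Attach a path with two edges to each corner of a triangle, and take $k=7$. Each arm, including its corner, has three vertices. A leaf move keeps a subtree with seven vertices in place. This subtree meets all three arms, so it already contains two edges of the triangle, and the move cannot change that pair. All three pairs occur among the states, so the leaf chain is reducible. The hypothesis in Theorem 2(ii) therefore cannot be dropped.

### 4.3. Sampling from an expander

Lemma 1 of Eid *et al.* claims that all pairs of vertices can be joined by paths so that no edge carries more than $2|E|/h+1$ of them, where $h$ is the Cheeger constant. On a family of cubic expanders this bound is $O(n)$. However, most pairs of vertices of a cubic graph are at distance at least a constant times $\log n$. As there are only $3n/2$ edges, some edge must carry at least a constant times $n\log n$ paths. The routing lemma thus fails on these graphs. Theorem 2 does not depend on it, and for fixed $k$ it gives a constant $K$ bounded independently of $n$.

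## 5. Conclusion

The crawling bound rests on two facts. The spectral gap of $G$ controls a function on subtrees through its oscillations at single vertices, and two subtrees through a vertex are at most $k$ exchanges apart. For the exchange chain, these facts improve the original constant by the factor $2a(k+1)(D+k)$. For the irreducible leaf chain, a detour through a neighbouring subtree gives the original constant with $D+k$ replaced by $k$. For the independent chain on regular graphs, a direct count of subtrees replaces the random graph estimates.
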